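# Eight thirds per individualization: the optimal failure exponent of fixed-depth IRNI with cell selectors based on color refinement

Claude

*Autonomous unpublished manuscript*

## Abstract

Individualization refinement node initialization (IRNI) marks $d$ vertices of a graph before a message passing network reads it. Franks, Anders, Kloft and Schweitzer proved that this gives universality on all but a $c^{-dn}$ fraction of the $n$-vertex graphs, for an unspecified $c>1$. We determine how far this bound can be improved for fixed $d$, a single random marking, and cell selectors that use only the output of color refinement. A simple selector fails on a fraction $2^{-\lceil 8(d+1)/3\rceil n+O(\log n)}$ of the labeled graphs, and no such selector has a larger exponent. Always selecting a largest cell gives an exponent between $d+3$ and $d+4$.

The proof rests on an extremal theorem. If color refinement splits $n$ vertices into $k$ cells, then $\lfloor 3(n-k)/8\rfloor$ individualizations suffice for it to identify the graph. This is best possible for every value of $n-k$. In particular, our selector is universal on all $n$-vertex graphs at depth $\lfloor 3(n-1)/8\rfloor$, while every selector based on color refinement needs depth at least $\lfloor n/3\rfloor-1$.

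## 1 Introduction

Message passing neural networks (MPNNs) cannot separate graphs that color refinement does not separate [16, 22]. A common remedy is to mark some vertices at random. Franks, Anders, Kloft and Schweitzer [10] organized such methods into the IRNI framework. A refinement partitions the vertices, a cell selector picks a cell, and a random vertex of that cell is marked. This is repeated $d$ times. Different refinements give their versions of relational pooling (RP) [17] and CLIP [8], as well as the method IRNI(CR), which runs color refinement after every mark.

Two of their theorems concern general graphs. Depth $n-1$ gives universality on all $n$-vertex graphs [10, Theorem 4]. At depth $d$, IRNI(CR) is universal on all but a $c^{-dn}$ fraction of them [10, Theorem 6]. Both hold for an arbitrary selector. They leave open what one mark is worth, and whether this depends on the selector or the refinement.

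**Our contributions.** We use the notion of universality of [10]: the network sees one random marking, and its error probability must be made arbitrarily small. A method has *exponent* $e$ if the fraction of labeled graphs that must be excluded is $2^{-en+O(\log n)}$, for fixed $d$ and $n\to\infty$. A selector is *CR-based* if its choice depends only on the output of color refinement.

- We give a CR-based selector $\mathrm{Sel}^*$ that makes a graph with $k$ color refinement cells identifiable within $\lfloor 3(n-k)/8\rfloor$ marks. For every value of $n-k$ there is a graph on which no smaller set of marks suffices, however it is chosen (Theorems 5 and 8).

- We prove that $\mathrm{Sel}^*$ has exponent $\lceil 8(d+1)/3\rceil$ and that this is optimal among CR-based selectors (Theorem 11).

- We separate the methods of the framework at equal depth (Theorem 12). For arbitrary selectors, the best exponent that can be guaranteed for IRNI(CR) is $d+3$.

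- We bound the depth needed for universality on all graphs (Theorem 13). It is exactly $n-5$ for RP and CLIP when $n\ge9$. For the best CR-based selector a gap remains.

| Method at depth $d$ | Exponent | Depth needed for all graphs, $n\ge 9$ |
|---|---|---|
| RP | $3$ | $n-5$ |
| CLIP as in [10], any selector | $d+3$ to $d+5$ (for $d\ge3$) | $n-5$ |
| IRNI(CR), largest cell | $d+3$ to $d+4$ | $n-11$ to $n-5$ |
| IRNI(CR), best CR-based selector | $\lceil 8(d+1)/3\rceil$ | $\lfloor n/3\rfloor-1$ to $\lfloor 3(n-1)/8\rfloor$ |

**Why eight thirds.** The proofs in [10] make the coloring discrete. A set of $d+2$ twins prevents this, although twins are harmless to a network. Our selector skips such harmless parts. Most of its marks then create at least three new cells, and we show that a mark creating only two is compensated within the next two marks in the same part of the graph. The worst pattern is $2,3,3$, and it occurs in the $3\times3$ rook's graph. In a random graph, each cell that is missing at the start costs a factor of about $2^{-n}$.

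## 2 Related Work

The closest work is [10]. Its bound for almost all graphs is derived from a theorem of Babai and Kučera [6], which strengthens the result of Babai, Erdős and Selkow [5] that color refinement makes almost every graph discrete. Anastos, Kwan and Moore [1] extend the latter to randomly perturbed graphs. We know of no earlier determination of the optimal exponent as a function of $d$.

Arvind, Köbler, Rattan and Verbitsky [3] and Kiefer, Schweitzer and Selman [13] characterized the graphs that color refinement identifies, called *amenable* in [3]. Our blocks are the anisotropic components of [3], and Lemma 2 is an easy special case of these characterizations. Arvind, Fuhlbrück, Köbler, Kuhnert and Rattan [2] showed that deciding whether $d$ individualizations can make a graph amenable is W[P]-hard. We give extremal and probabilistic bounds for the same parameter.

A related line of work bounds the number of variables needed to distinguish $n$-vertex graphs. Pikhurko, Veith and Verbitsky [20] obtained $(n+3)/2$ for first-order logic. Kiefer and Neuen [12] bounded the Weisfeiler–Leman dimension by $n/4+o(n)$, and Schneider and Schweitzer [21] improved this to $3n/20+o(n)$. The idea of charging individualizations to the cells they split comes from this literature. The last two bounds use two-dimensional refinement and reuse resources across independent components. IRNI pays for every component separately, and our lower bound of $\lfloor n/3\rfloor-1$ shows that these bounds do not transfer to it.

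Our CR-based selectors are the $1$-realizable selectors of Neuen and Schweitzer [19], who proved exponential lower bounds on the size of search trees. The switch in Lemma 6 is the construction of Cai, Fürer and Immerman [7] on a triangle. Nerem et al. [18] use related gadgets to bound from below the number of trials needed with random colors from a bounded palette. We study adaptive marks and a single trial.

## 3 Background

### 3.1 Graphs and Partitions

Graphs are finite, simple and undirected. We write $\mathcal G_n$ for the set of uncolored graphs on $\{1,\dots,n\}$. In Section 4 graphs may carry vertex colors, which all partitions and isomorphisms must respect.

A partition of the vertices is *equitable* if, for all cells $X$ and $Y$, every vertex of $X$ has the same number $a(X,Y)$ of neighbors in $Y$. The cell sizes and these numbers form the *quotient*. The *rank* of a family of cells is $\sum_X(|X|-1)$. Thus a partition of $n$ vertices into $k$ cells has rank $n-k$.

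### 3.2 Color Refinement

A *marking* is a sequence $\nu$ of vertices. Each vertex is labeled by the positions at which it occurs in $\nu$. Color refinement repeatedly replaces each label by the pair consisting of that label and the multiset of neighboring labels. The resulting partition $\mathrm{CR}(G,\nu)$ is the coarsest equitable partition in which the marked vertices are singletons. Its colors are named and ordered canonically by this process. The *rank of $G$* is the rank of $\mathrm{CR}(G)$, the partition for the empty marking.

We write $(G,\nu)\equiv(H,\mu)$ if color refinement does not distinguish the two marked graphs. In that case their quotients agree under the correspondence of colors, and their prefixes of any given length are also equivalent. See [3, 11, 15] for these standard facts. We call $(G,\nu)$ *identified* if every equivalent marked graph is isomorphic to it.

### 3.3 Networks and Node Initialization

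A *walk* starts with the empty marking. In each step an isomorphism-invariant *selector* chooses a non-singleton cell of the current partition, and a uniformly random vertex of this cell is appended. The partition is supplied by a *refinement*. We use three refinements from [10]:

- CR, defined above;
- CTR, which takes $\mathrm{CR}(G)$ and only splits off the marked vertices (CLIP);
- OR, which keeps all unmarked vertices in one cell (RP).

The method $d$-IRNI passes the first $d$ vertices of the walk to an MPNN as features. A walk that reaches a discrete partition earlier is padded, and nothing below depends on how. A selector for CR is *CR-based* if it chooses cells of the same color on equivalent marked graphs. The first-largest-cell rule is an example.

Let $\mathcal C\subseteq\mathcal G_n$ be closed under isomorphism. A method is *universal on $\mathcal C$* if the following holds for every invariant $f\colon\mathcal C\to\mathbb R$ and all $\epsilon,\delta>0$: some MPNN, on each $G\in\mathcal C$, returns a value within $\epsilon$ of $f(G)$ with probability at least $1-\delta$.

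We use two known facts [16, 22]. An MPNN has the same output on equivalent marked graphs. Conversely, on a finite set of marked graphs, some MPNN with sum pooling separates all inequivalent ones, so a final multilayer perceptron can fit any function of the equivalence class.

**Lemma 1.**

(a) *Suppose that, for every $G\in\mathcal C$, every marking the method can produce has a prefix $\nu$ with $(G,\nu)$ identified. Then the method is universal on $\mathcal C$.*

(b) *Suppose the method can produce equivalent markings of two non-isomorphic graphs $G,H\in\mathcal C$. Then it is not universal on $\mathcal C$.*

*Proof.* In (a), equivalent marked graphs have equivalent prefixes, so their underlying graphs are isomorphic. Hence $f$ is a function of the equivalence class.

In (b), take any invariant $f$ with $f(G)\ne f(H)$. Choose $\epsilon<|f(G)-f(H)|/2$, and choose $\delta$ below the probabilities of both markings. The common output cannot be within $\epsilon$ of both values. ∎

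## 4 Optimal Cell Selection

We first define the selector, then bound the length of its walks, and finally construct graphs that attain the bound.

### 4.1 Blocks and the Selector

Fix an equitable partition. Distinct cells $X,Y$ are *linked* if the bipartite graph between them is neither empty nor complete. A cell $X$ has a *loop* if $G[X]$ is neither empty nor complete. Let $b(X)$ be the number of cells linked to $X$, plus one if $X$ has a loop. Singletons have $b=0$.

A *block* is a connected component of the link relation on cells. It is *plain* if it is of one of two types:

1. a single cell inducing an empty graph, a perfect matching, a $5$-cycle, or the complement of one of these;
2. two linked cells without loops, which can be named $X,Y$ so that $a(Y,X)\in\{1,|X|-1\}$.

All of these notions depend only on the quotient.

**Lemma 2.** *If every block of $\mathrm{CR}(G,\nu)$ is plain, then $(G,\nu)$ is identified. This applies whenever at most five vertices lie in non-singleton cells, and in particular when the rank is at most $2$.*

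*Proof.* The quotient determines the graph induced by a plain block up to a cell-preserving isomorphism. For type 1 this is clear. For type 2, the edges or the non-edges between the cells form $|X|$ disjoint stars of equal size, and each cell is complete or empty. Cells in different blocks are joined completely or not at all, as the quotient prescribes. So the isomorphisms between corresponding blocks of two equivalent marked graphs combine to an isomorphism.

For the second claim, every regular graph on at most five vertices is of type 1. If there are two non-singleton cells, they have sizes $2$ and at most $3$, and so have no loops. If they are linked, they form a block of type 2 with $|X|=2$. ∎

**The selector.** Among the cells in non-plain blocks, $\mathrm{Sel}^*$ chooses one with maximum $b$, breaking ties by color. If all blocks are plain, it chooses the first non-singleton cell. This selector is CR-based and takes time linear in the size of the quotient.

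**Children and gain.** Marking a vertex in a block $B$ changes no cell outside $B$. Indeed, we may refine inside the subgraph induced by $B$ and keep all other cells. The result is equitable because no other cell is linked to a cell of $B$. Thus $B$ is replaced by new blocks, its *children*, and all other blocks stay as they are.

The *gain* of the step is the increase in the number of cells. Marking a vertex $v$ of a non-singleton cell $X$ has gain at least $b(X)+1$. It splits off $v$, it splits every cell linked to $X$, and it splits $X\setminus\{v\}$ if $X$ has a loop.

### 4.2 The Length of a Walk

Call a block *rich* if it contains a cell with $b\ge2$, or if it is plain and has positive rank. The next two lemmas describe steps of small gain.

**Lemma 3.** *Let $H$ be a regular graph that is neither empty nor complete. Let $v$ be a vertex with neighborhood $N$, and let $R$ be the set of remaining vertices. Suppose the partition $\{v\},N,R$ is equitable.*

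(a) *If $N$ and $R$ are not linked, then in $H$ or in its complement the connected component of $v$ is a clique.*

(b) *If $N$ and $R$ are linked and neither has a loop, then $H$ is a $5$-cycle.*

*Proof.* (a) After complementing if necessary, there are no edges between $N$ and $R$. Every vertex of $N$ then has its $|N|$ neighbors inside $N\cup\{v\}$.

(b) Let $k=|N|$. If $N$ were a clique, its vertices would have no neighbors in $R$. So $N$ is independent. The same argument in the complement shows that $R$ is a clique. Hence
$$k-1=a(N,R)<|R|\qquad\text{and}\qquad k=|R|-1+a(R,N)\ge|R|.$$
It follows that $|R|=k$ and $a(R,N)=1$. Counting the edges between $N$ and $R$ gives $k(k-1)=k$. So $H$ is $2$-regular on five vertices. ∎

**Lemma 4.** *Let a block consist of two linked cells $N,R$, where $N$ has a loop. If marking $w\in N$ has gain exactly $3$, then some child is rich.*

*Proof.* Let $P$ and $Q$ be the sets of neighbors and non-neighbors of $w$ in $N\setminus\{w\}$. Let $S$ and $T$ be its neighbors and non-neighbors in $R$. These four sets are nonempty, so the new cells are exactly $\{w\},P,Q,S,T$. Suppose no child is rich. Then every new cell has $b\le1$, and every plain child is a single vertex.

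If $P$ and $Q$ are linked, they have no loops and no other links. By Lemma 3(b), $G[N]$ is a $5$-cycle. Then $|P|=|Q|=2$ and $\{P,Q\}$ is plain, a contradiction.

So $P$ and $Q$ are not linked. Complementing the edges inside $N$ exchanges their roles and preserves links, loops and plainness. By Lemma 3(a) we may therefore assume that $\{w\}\cup P$ is a clique and a component of $G[N]$. Then $G[Q]$ is $|P|$-regular, so $|Q|>|P|$.

Suppose $|P|=1$, so that $G[Q]$ is a perfect matching. If $Q$ has no link, it is a plain block. If it has a link, it has no loop, so $|Q|=2$ and its block is plain of type 2. Both cases are contradictions.

Thus $P$ is a clique of size at least $2$. It cannot be a block by itself, so it is linked to exactly one of $S,T$. Every vertex of $N$ has as many neighbors in $R$ as $w$ has, which gives
$$a(P,S)+a(P,T)=|S|=a(Q,S)+a(Q,T).\tag{1}$$
Vertices of $S$ and of $T$ have equally many neighbors in $N$, which gives
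$$\Delta:=a(S,Q)-a(T,Q)=a(T,P)-a(S,P)-1.\tag{2}$$

If $P$ is linked to $S$, then (1) gives $a(P,T)>0$. So $P$ is complete to $T$, and $\Delta=|P|-a(S,P)-1$. If $P$ is linked to $T$, then (1) gives $a(P,S)<|S|$. So $P$ has no edges to $S$, and $\Delta=a(T,P)-1$. In both cases
$$0\le\Delta\le|P|-2.\tag{3}$$

By (1), $Q$ is complete to $S$ if and only if it has no edges to $T$. In that event $\Delta=|Q|$, contradicting (3). So $Q$ is not complete to $S$, and it has an edge to $T$. The cell among $S,T$ that is linked to $P$ is not linked to $Q$. Therefore $Q$ has no edges to $S$, or $Q$ is complete to $T$. Either way $\Delta<0$, again contradicting (3). ∎

**Theorem 5.** *Let $G$ be a graph of rank $r$, possibly with vertex colors. Every walk of $\mathrm{Sel}^*$ has a prefix $\nu$ of length at most $\lfloor 3r/8\rfloor$ such that $(G,\nu)$ is identified.*

*Proof.* Fix a walk and stop it when all blocks are plain. By Lemma 2 it suffices to bound the number of steps up to this point.

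The blocks that occur form a forest under the child relation, with plain blocks as leaves. Each non-plain block $B$ is split by one step. This step marks a vertex in a cell whose value of $b$ is maximum within $B$. Let $g(B)$ be its gain.

Let $r(B)$ be the rank of $B$, and let $t(B)$ count the steps in $B$ and its descendants. Put $\sigma(B)=3r(B)-8t(B)$. A plain block has $\sigma(B)=3r(B)$. For a non-plain block,
$$\sigma(B)=3g(B)-8+\sum_{B'\text{ child of }B}\sigma(B').\tag{4}$$

We show by induction from the leaves that $\sigma(B)\ge0$ for every block, and that $\sigma(B)\ge1$ for every rich block. Summing over the roots then proves the theorem.

The claim holds for plain blocks. By (4) it also holds when $g(B)\ge3$, which covers every block containing a cell with $b\ge2$. A non-plain block contains a cell with $b\ge1$, so its gain is at least $2$. It remains to treat a non-plain block $B$ with $g(B)=2$. Such a block is not rich. It is either one cell with a loop or two linked cells without loops. By (4) it suffices to find a child $B'$ with $\sigma(B')\ge2$.

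*Case 1: $B=\{X\}$.* Let $v$ be the marked vertex. The new cells are $\{v\}$, its set $N$ of neighbors in $X$, and the rest $R$.

Suppose $N$ and $R$ are not linked. By Lemma 3(a), after complementing inside $X$ if necessary, $N$ is a clique and a block by itself. We have $|N|\ge2$, since otherwise $G[X]$ is a perfect matching and $B$ is plain. So this child has $\sigma\ge3$.

Suppose they are linked. Since $G[X]$ is not a $5$-cycle, Lemma 3(b) shows that one of them has a loop. In the child $B'=\{N,R\}$ the selector therefore chooses a cell with a loop, and $g(B')\ge3$. If $g(B')\ge4$, then $\sigma(B')\ge4$. Otherwise $B'$ has a rich child by Lemma 4, and (4) gives $\sigma(B')\ge2$.

*Case 2: $B=\{X,Y\}$, and $v\in X$ is marked.* Put $m=a(Y,X)$. Since $B$ is not plain, $2\le m\le|X|-2$. The new cells are $\{v\}$, $X'=X\setminus\{v\}$, and the sets $Y_1,Y_0$ of neighbors and non-neighbors of $v$ in $Y$.

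We have $a(Y_1,X')=m-1$ and $a(Y_0,X')=m$, so both sets are linked to $X'$. There are no other links and no loops, because $X$ and $Y$ have no loops. In the child $B'=\{X',Y_0,Y_1\}$ the selector therefore chooses $X'$. Let $w$ be the vertex marked there.

If $g(B')\ge4$, then $\sigma(B')\ge4$. Otherwise $g(B')=3$. The new cells are then $\{w\}$, $X''=X\setminus\{v,w\}$, and the four parts of $Y$ given by adjacency to $v$ and $w$. Consider the two parts adjacent to exactly one of $v,w$. Their vertices have $m-1$ neighbors in $X''$, and $0<m-1<|X''|$. Hence $b(X'')\ge2$. So $B'$ has a rich child, and $\sigma(B')\ge2$. ∎

### 4.3 Graphs That Attain the Bound

A *switch* in $G$ consists of three disjoint monochromatic pairs $X,Y,Z$ of vertices with two properties:

- between any two of the pairs, the edges form a perfect matching;
- for each pair, every vertex outside $X\cup Y\cup Z$ is adjacent to both of its members or to neither.

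The *switched graph* $G'$ arises by replacing the matching between $X$ and $Y$ with the other perfect matching. For example, the graph $2K_3$ of two disjoint triangles is a switch, and switching it gives a $6$-cycle.

**Lemma 6.** *The triangle counts of $G$ and $G'$ differ by two. If $\nu$ avoids the switch, then color refinement gives every vertex the same color in $(G,\nu)$ and $(G',\nu)$, and this coloring is not discrete. In particular, $(G,\nu)\equiv(G',\nu)$. If $\nu$ is moreover a walk of a CR-based selector in $G$, then it is also one in $G'$.*

*Proof.* Only triangles using an edge between $X$ and $Y$ can change. Their third vertex is not in $X\cup Y$. A vertex outside the switch lies in equally many such triangles in both graphs. The three matchings form two triangles in one graph and a $6$-cycle in the other. This proves the first claim.

The partition into $X,Y,Z$ and singletons is equitable in both graphs, with the same quotient. By induction on the rounds, the two colorings coincide and are constant on its cells. Applying this to every prefix of $\nu$ shows that a CR-based selector chooses the same cells in both graphs. ∎

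The *rook's graph* has vertex set $\{0,1,2\}^2$, and two vertices are adjacent if they agree in exactly one coordinate. For $t=3q+j$ with $j\in\{0,1,2\}$, let $F_t$ be the disjoint union of $q$ rook's graphs and $j$ copies of $2K_3$. Make each rook's graph one cell, and split each copy of $2K_3$ into the three pairs of a switch. This partition is equitable and has rank
$$8q+3j=\lceil 8t/3\rceil.$$

**Lemma 7.** *Every set of fewer than $t$ vertices of $F_t$ avoids a switch, each of whose pairs lies within a cell.*

*Proof.* The set misses one of the $j$ copies of $2K_3$, or it contains at most two vertices of some rook's graph. The first case is immediate. In the second, we may apply an automorphism so that these vertices lie in row $0$ or on the diagonal. For row $0$, use the pairs $\{(1,i),(2,i)\}$ with $i=0,1,2$. For the diagonal, use the pairs $\{(i,i'),(i',i)\}$ with $i<i'$. Both choices are switches. ∎

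**Theorem 8.** *For every $r\ge1$ there is a colored graph $G$ of rank $r$ such that $(G,\nu)$ is not identified for any marking $\nu$ of length less than $\lfloor3r/8\rfloor$.*

*Proof.* Put $t=\lfloor3r/8\rfloor$, so that $\lceil8t/3\rceil\le r$. Color $F_t$ by its cells. Add pairs of isolated vertices, each pair with its own color, until the rank is $r$. Apply Lemmas 7 and 6. ∎

Lemma 10 below turns these examples into uncolored graphs of the same rank.

## 5 Consequences for IRNI

### 5.1 Counting Graphs by Rank

The next estimate follows the pattern of the classical count of graphs with a nontrivial automorphism [9], with equitable partitions in place of permutations.

**Lemma 9.** *For fixed $r\ge1$, the fraction of graphs in $\mathcal G_n$ of rank at least $r$ is $O(n^{2r}2^{-rn})$.*

*Proof.* Let $G$ be uniformly random. We sum the probability of being equitable over all partitions of rank $s\ge r$, with $k=n-s$ cells. Three ranges cover all cases.

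*Range 1: $s\le n/4$.* A partition of rank $s$ is determined by a forest with $s$ edges, so there are at most $n^{2s}$ of them. It has at least $n-2s$ singletons. Each singleton must be adjacent to all or none of each non-singleton cell. These events are independent and have probability $2^{-s}$ each. So rank $s$ contributes at most $(n^22^{-(n-2s)})^s$. The terms with $s\le4r$ sum to $O(n^{2r}2^{-rn})$. For large $n$, each other term is at most $(n^22^{-n/2})^{4r}$, and their sum is negligible.

*Range 2: $s>n/4$ and $k>\log^2n$.* Take distinct cells with $|X|\ge|Y|$. The vertices of $X$ all have the same number of neighbors in $Y$ with probability at most
$$2^{-(|X|-1)}\le2^{-(|X|+|Y|-2)/2}.$$
Different pairs of cells involve disjoint sets of edges, so the partition is equitable with probability at most $2^{-(k-1)s/2}$. There are at most $n^n$ partitions, so this range contributes $2^{-\Omega(n\log^2n)}$.

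*Range 3: $k\le\log^2n$.* There are at most $(\log^2n)^n$ such partitions. In a largest cell $X$, fix a subset $X_0$ of size $m=\lfloor n/(2k)\rfloor$. Fix the $k$ numbers $a(Y,X)$, in at most $n^k$ ways. Reveal all vertex pairs except those between $X_0$ and its complement. Each of the at least $n/2$ vertices outside $X_0$ now needs a prescribed number of neighbors in $X_0$. These events are independent, and each has probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le m^{-1/2}$. So this range contributes at most $n^{-n/4+o(n)}$. ∎

A *pattern* is a graph $F$ on $U=\{1,\dots,u\}$ with an equitable partition that has no singletons. For $n\ge u$, let $\mathcal P_n(F)$ consist of the graphs in $\mathcal G_n$ that induce $F$ on $U$ and in which each vertex outside $U$ is adjacent to all or none of each cell. A switch of $F$ whose pairs lie within cells remains a switch in all these graphs.

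**Lemma 10.** *Let $F$ be a pattern of rank $r$.*

(a) *The set $\mathcal P_n(F)$ is at least a $2^{-rn}$ fraction of $\mathcal G_n$.*

(b) *Call $G\in\mathcal P_n(F)$ typical if $\mathrm{CR}(G)$ consists of the cells of $F$ and singletons. For fixed $F$, a $1-o(1)$ fraction of $\mathcal P_n(F)$ is typical.*

(c) *Let $\mathcal A\subseteq\mathcal P_n(F)$. Suppose every $G\in\mathcal A$ has a switch inside $U$ and a marking that avoids it and that a given method can produce on both $G$ and $G'$. Then every class on which the method is universal omits at least $|\mathcal A|$ graphs.*

*Proof.* (a) The fraction equals $2^{-r(n-u)-\binom u2}$, and $u\le2r$ gives $\binom u2\le ru$.

(b) The stated partition is equitable, so $\mathrm{CR}(G)$ equals it unless $G$ has rank at least $r+1$. Compare Lemma 9 for $r+1$ with (a).

(c) By Lemmas 6 and 1(b), the class omits $G$ or $G'$. Different members of $\mathcal A$ differ on a vertex pair not contained in $U$. So the sets $\{G,G'\}$ are pairwise disjoint. ∎

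### 5.2 Universality on Almost All Graphs

For a method, let $\mathrm{err}(n)$ be the smallest fraction of $\mathcal G_n$ lying outside a class on which the method is universal. Its exponent is *at least $e$* if $\mathrm{err}(n)\le2^{-en+O(\log n)}$, and *at most $e$* if $\mathrm{err}(n)\ge2^{-en-O(\log n)}$. Implied constants may depend on $d$.

**Theorem 11.** *Let $d\ge0$ and $\rho=\lceil8(d+1)/3\rceil$.*

(a) *For fixed $d$, the method $d$-$\mathrm{IRNI}(\mathrm{CR},\mathrm{Sel}^*)$ has $\mathrm{err}(n)=O(n^{2\rho}2^{-\rho n})$.*

(b) *For every CR-based selector $\mathrm{Sel}$ and all $n\ge3d+9$, the method $d$-$\mathrm{IRNI}(\mathrm{CR},\mathrm{Sel})$ has $\mathrm{err}(n)\ge2^{-\rho n}$.*

(c) *For fixed $d$, the fraction of graphs in $\mathcal G_n$ that are not identified under any marking of length at most $d$ is $2^{-\rho n+O(\log n)}$.*

*Proof.* If $r<\rho$, then $\lfloor3r/8\rfloor\le d$. By Theorem 5 and Lemma 1(a), $\mathrm{Sel}^*$ is universal on the graphs of rank less than $\rho$. Lemma 9 now gives (a) and the upper bound in (c).

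The pattern $F_{d+1}$ has rank $\rho$ and at most $3d+9$ vertices. Let $G\in\mathcal P_n(F_{d+1})$. By Lemma 7, every marking of length at most $d$ avoids a switch inside $U$. By Lemma 6, no such marking makes $G$ identified or discrete. With Lemma 10(a), this proves the lower bound in (c).

It also follows that every walk in $G$ reaches length $d$. By Lemma 6, such a walk of length $d$ is also a walk in the corresponding switched graph when the selector is CR-based. Parts (a) and (c) of Lemma 10 give (b). ∎

Both the choice of selector and the repeated refinement are needed for this exponent.

**Theorem 12.** *Fix $d\ge0$.*

(a) *With refinement CR or CTR, every selector has exponent at least $d+3$.*

(b) *With CR, every selector that always chooses a largest cell has exponent at most $d+4$. Some CR-based selector of this kind has exponent exactly $d+3$.*

(c) *With CTR and $d\ge3$, every selector has exponent at most $d+5$.*

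(d) *With OR, the exponent is $3$.*

*Proof.* (a) Each step lowers the rank of the current partition, and $\mathrm{CR}(G,\nu)$ is at least as fine as that partition. If $G$ has rank at most $d+2$, then rank at most $2$ is reached within $d$ steps. Apply Lemmas 2, 1(a) and 9.

For the remaining parts we give patterns and apply Lemma 10. In each pattern the switch is a copy of $2K_3$. By Lemma 6, $G$ and $G'$ have the same partitions along any marking that avoids it.

(b) Take $2K_3$, split into three pairs, and one cell of $d+2$ isolated vertices. The rank is $d+4$. In a typical graph, marking a vertex of the latter cell splits off only that vertex. During the first $d$ steps, what remains of this cell is the unique largest cell. So the walk avoids the switch and is possible in both graphs.

For the second claim, break ties between largest cells in favor of $b=0$, and then by color. Take $2K_3$, split into three pairs, and $d$ cells of two isolated vertices each. The rank is $d+3$. In a typical graph, the first $d$ steps are spent on these $d$ cells. Together with (a), this gives exponent $d+3$.

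(c) Take the disjoint union of $2K_3$ and a $d$-cycle as a single cell. The rank is $d+5$. In a typical graph there is only one non-singleton cell at each step. So every selector can mark exactly the $d$-cycle, in both graphs.

(d) Take $2K_3$, split into three pairs, which has rank $3$. Any $d$ vertices outside it can be marked, so the exponent is at most $3$. Graphs of rank at most $2$ are identified without marks, so it is at least $3$. ∎

Letting $d$ grow shows that the absolute constant $c$ in [10, Theorem 6], which must serve every selector, cannot exceed $2$. Even if the best CR-based selector may be chosen, it cannot exceed $2^{8/3}$. In the respective settings these two values are valid for every fixed $d$ and all sufficiently large $n$.

### 5.3 Universality on All Graphs

**Theorem 13.** *Let $n\ge9$, and consider universality on all of $\mathcal G_n$.*

(a) *Depth $n-5$ suffices for every selector and every refinement that is coarser than or equal to CR. For OR and CTR, no selector succeeds at a smaller depth.*

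(b) *With CR, depth $\lfloor3(n-1)/8\rfloor$ suffices for $\mathrm{Sel}^*$. Every CR-based selector needs depth at least $\lfloor n/3\rfloor-1$.*

(c) *With CR, every selector that always chooses a largest cell needs depth at least $n-11$.*

*Proof.* (a) Either the walk ends early and $\mathrm{CR}(G,\nu)$ is discrete, or it leaves only five vertices unmarked. Lemmas 2 and 1(a) apply.

For the lower bound, let $G$ be the disjoint union of $2K_3$ and an $(n-6)$-cycle. Both $G$ and $G'$ are regular, so OR and CTR keep all unmarked vertices in one cell. At depth at most $n-6$, all marks can fall on the $(n-6)$-cycle. Apply Lemmas 6 and 1(b).

(b) The upper bound follows from Theorem 5 and Lemma 1(a), since the rank is at most $n-1$. For the lower bound, take $\lfloor n/3\rfloor$ disjoint triangles and up to two isolated vertices. Any marking of length at most $\lfloor n/3\rfloor-2$ misses two triangles. Apply Lemmas 6 and 1(b).

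(c) Take $2K_3$ and $n-6$ isolated vertices. During the first $n-12$ steps, the unmarked isolated vertices form the unique largest cell in both $G$ and $G'$. The same two lemmas apply. ∎

## 6 Discussion

In all our lower bounds, the two graphs that are confused have different triangle counts. The bounds therefore hold even if the only function to be approximated is the number of triangles.

The lower bounds concern a single marking and arbitrarily small error probability, as do the theorems of [10]. They do not address averaging over many markings. The upper bounds on $\mathrm{err}(n)$ are for fixed $d$.

The framework of [10] also permits selectors that are not CR-based. Such a selector could compute an invariant itself and signal the value through its choices. Theorem 11(b) and the lower bound in Theorem 13(b) do not cover this. Theorems 8 and 11(c) need no assumption on the selector, because they ask for the marked graph to be identified.

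We have not determined the worst-case depth of the best CR-based selector. Its leading constant lies between $1/3$ and $3/8$. The rook's graph needs three marks and has rank eight but nine vertices, so it is extremal for rank without closing this gap.

## 7 Conclusion

At fixed depth $d$, the best exponent of IRNI(CR) with a CR-based selector is $\lceil8(d+1)/3\rceil$. It is attained by skipping plain blocks and choosing a cell with the most links and loops. Each additional mark then raises the exponent by $8/3$ on average, compared with $1$ for largest-cell selection and CLIP, and $0$ for RP.
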